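# What Spatial Information Is Worth: Biomarker Selection in Sparse Gaussian Mixtures with Ferromagnetic Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imaging mass spectrometry records a spectrum at every pixel of a tissue section, and spatial patterns are expected to help in finding biomarkers. We measure this help in a two-class model with $n$ unannotated pixels, $p$ channels with independent standard Gaussian noise, and $s$ biomarkers of amplitude at least $a$. The hidden labels follow a zero-field ferromagnetic Ising model with known correlation matrix $K$, on any graph and at any temperature. We prove that a linear filter explains as much of the label variance as the Bayes rule, up to a factor $O(\log n)$. Within this factor, the eigenvalues of $K$ determine the threshold for sign recovery and the minimax rate for the direction of the signal, both at constant confidence. On the square lattice, with $s\le p^{1/3}$ and $s\log p\le n$, the recovery threshold is $a^2\asymp s^{-\gamma}(\log p/n)^{1-\gamma}$, where $\gamma=1/2,\ 1/8,\ 0$ at high, critical and low temperature. With $s$ replaced by $r\le s$, this level is attained in time $p^r\,\mathrm{poly}(n,p)$ and is matched by a detection lower bound for polynomials of degree $r\log p$.

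**Key words:** biomarker discovery, mass spectrometry imaging, hidden Markov random field, variable selection, low-degree polynomials

**AMS subject classification:** 62H30, 62H35, 62C20, 82B20

## 1. Introduction

Imaging mass spectrometry (IMS) produces one ion image for each of thousands of mass-over-charge ($m/z$) channels. Only a few of these images reflect the difference between diseased and normal tissue. Since neighboring pixels tend to belong to the same class, an informative image should be spatially coherent.

Hong and Zhang [13] posed the task of finding trace features from spectral and spatial patterns together. They weighted the elastic net [24] by the standard deviations of the ion intensities and proved sign consistency when the response is observed at every pixel. Their theorem treats the weights as given and contains no spatial model. It therefore leaves open how much spatial information can contribute, and whether a statistic as simple as a standard deviation can extract it.

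These questions matter most when the pixels have not been annotated. The classes must then be found from the biomarkers, and the biomarkers from the classes. Methods for this task smooth the images or place a Markov random field on the labels ([1], [4], [6]). The posterior of such a field is a random-field Ising model, which is hard to analyze unless the interactions are weak or the graph is simple.

In this paper we answer both questions for every zero-field ferromagnetic label field with known correlations, in a two-class model with independent Gaussian noise. Spatial information enters through one function $N(t)$, which acts as an effective number of annotated pixels. We show that $N(t)$ is within a logarithmic factor of a formula in the eigenvalues of the label correlation matrix. No mixing, degree or temperature condition is needed. The resulting limits for selection and estimation are attained, within the same factor and with at least constant probability, by the variance of linearly smoothed ion images.

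On the pixel lattice the logarithmic loss disappears. With independent labels there is a gap of order $s^{1/2}$ between exhaustive search and low-degree methods. We show that this gap is unchanged at high temperature, becomes $s^{1/8}$ at the critical point, and closes at low temperature.

Section 2 reviews sparse mixture models and the correlation inequalities that we use. Section 3 introduces the spatial filter and proves the statistical limits. Section 4 gives the algorithm, the low-degree bounds and the lattice results.

## 2. Sparse Mixture Models

Let $\mathbf X=[\mathbf x_1,\dots,\mathbf x_p]$ be the $n\times p$ matrix of ion images, with $p\ge3$. We assume that known baselines and noise levels have been removed, so that

$$\mathbf X=z\theta^T+\mathbf W. \tag{2.1}$$

Here $z\in\{-1,1\}^n$ holds the unobserved labels, and $\mathbf W$ has independent $N(0,1)$ entries and is independent of $z$. Let $P_\theta$ be the law of $\mathbf X$. Let $\Theta(s,a)$ be the set of vectors with exactly $s$ nonzero entries, each of absolute value at least $a$. The law of $z$ will be symmetric, so sign recovery means $\operatorname{sgn}\hat\theta=\pm\operatorname{sgn}\theta$. The letters $c,C$ denote positive absolute constants that may change from line to line.

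If $z$ is observed, the recovery threshold is $a^2\asymp\log p/n$. Independent hidden labels are studied in [2], [15], [19], [21]. For very sparse, weak signals, exhaustive search then needs $a^2\asymp\sqrt{\log p/(sn)}$, while known efficient methods need $a^2$ to be about $\sqrt s$ times larger.

The closest results for dependent labels are those of Zhang and Weinberger [23] and Karagulyan and Ndaoud [16]. They found the estimation rate for a dense $\theta$ when $z$ is a two-state Markov chain, using averages over consecutive blocks. We know of no corresponding result for general graphs, or for the lattice at criticality.

The standard prior for two-class images is the Ising model [5],

$$\mathbb P(\sigma)\propto\exp\Big(\sum_{i<j}J_{ij}\sigma_i\sigma_j\Big),\qquad J_{ij}\ge0. \tag{2.2}$$

We call a law $\mu$ on $\{-1,1\}^n$ *ferromagnetic* if it is a marginal of a finite model (2.2), or a limit of such marginals. Throughout, $z\sim\mu$ is ferromagnetic, $K=\mathbb Ezz^T$, and $\kappa_1\ge\dots\ge\kappa_n$ are the eigenvalues of $K$.

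For $y\in\mathbb R^n$ let $\mu_y(z)\propto e^{y^Tz}\mu(z)$. Put

$$\Phi(y)=\log\mathbb Ee^{y^Tz},\qquad m(y)=\nabla\Phi(y),\qquad V(y)=\nabla^2\Phi(y).$$

Thus $m(y)$ and $V(y)$ are the mean and covariance of $\mu_y$. We use two published facts, both preserved under marginals and limits. First, for all $y\in\mathbb R^n$ and all $i,j$,

$$0\le V_{ij}(y)\le K_{ij}. \tag{2.3}$$

The left side is the FKG inequality [12]. The right side is the inequality of Ding, Song and Sun [9]. Second, for all indices $i_1,\dots,i_{2k}$,

$$0\le\mathbb Ez_{i_1}\cdots z_{i_{2k}}\le\mathbb E\xi_{i_1}\cdots\xi_{i_{2k}},\qquad \xi\sim N(0,K). \tag{2.4}$$

These are the inequalities of Griffiths [12] and Newman [20].

Bauerschmidt and Dagallier [3] combined (2.3) with Gaussian smoothing to prove log-Sobolev inequalities, and we borrow this combination. Their bound grows with the susceptibility. To reach all temperatures, we retain the entrywise and the spectral constraints on the posterior covariance together. On trees, a related agreement between linear and optimal inference from very noisy observations is due to Janson and Mossel [14].

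## 3. Spatial Filter Model

Suppose for a moment that $\theta$ is known and $\|\theta\|^2=t$. The statistic $\mathbf X\theta$ is then sufficient for $z$, and has the form

$$Y_t=tz+\sqrt t\,g,\qquad g\sim N(0,I_n).$$

The posterior of $z$ is $\mu_{Y_t}$. The label variances explained by the Bayes rule and by the best linear rule are

$$N(t)=\mathbb E\|m(Y_t)\|^2=\mathbb E\,z^Tm(Y_t), \tag{3.1}$$

$$L(t)=\max_{A}\ \mathbb E\big[2z^TAY_t-\|AY_t\|^2\big]=\sum_{i=1}^n\frac{t\kappa_i^2}{1+t\kappa_i}. \tag{3.2}$$

We compare them through the following class of smoothing filters and its optimal value:

$$\mathcal Q(t)=\{Q:\ 0\preceq Q\preceq I_n,\ \ 0\le Q_{ij}\le tK_{ij}\text{ for all }i,j\},\qquad M(t)=\max_{Q\in\mathcal Q(t)}\operatorname{tr}(QK). \tag{3.3}$$

This is a semidefinite program, and $M$ is nondecreasing. For $Q\in\mathcal Q(t)$ we write $q=\operatorname{tr}(QK)$. The entrywise constraint gives

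$$\|Q\|_F^2\le tq. \tag{3.4}$$

The first lemma is standard in stochastic localization [11].

**Lemma 1.** *For $t>0$,*

$$N(t)=\int_0^t\mathbb E\|V(Y_u)\|_F^2\,du\qquad\text{and}\qquad t\,\mathbb EV(Y_t)\preceq I_n.$$

*Proof.* Realize $Y_t=tz+B_t$ with an independent Brownian motion $B$. The posterior of $z$ given the path up to time $t$ is $\mu_{Y_t}$. Hence $m(Y_t)$ is a bounded martingale starting at $m(0)=0$. The Jacobian of $m$ is $V$, so by Itô's formula the total quadratic variation is $\int_0^t\|V(Y_u)\|_F^2\,du$. Taking expectations gives the identity.

The estimator $Y_t/t$ of $z$ has error covariance $I_n/t$. The error covariance of the posterior mean is $\mathbb EV(Y_t)$, and it cannot be larger. ∎

**Theorem 2.** *For every ferromagnetic $\mu$ and every $t>0$,*

$$\tfrac12M(t)\le L(t)\le N(t)\le\int_0^tM(u)\,\frac{du}{u}\le\big(1+\log_+(t\kappa_1)\big)M(t). \tag{3.5}$$

*Moreover, $N(t)\le(1+\log n)M(t)\le2(1+\log n)L(t)$.*

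*Proof.* Let $Q$ attain $M(t)$, and take $A=Q/(2t)$ in (3.2). By $Q^2\preceq Q$ and (3.4),

$$L(t)\ge q-\frac{t^2\operatorname{tr}(Q^2K)+t\|Q\|_F^2}{4t^2}\ge\frac q2.$$

The posterior mean is optimal, so $L(t)\le N(t)$.

Next put $Q_u=u\,\mathbb EV(Y_u)$. Lemma 1 and (2.3) show that $Q_u\in\mathcal Q(u)$. A second use of (2.3) gives

$$\mathbb E\|V(Y_u)\|_F^2\le\sum_{i,j}K_{ij}\,\mathbb EV_{ij}(Y_u)=\frac{\operatorname{tr}(Q_uK)}u\le\frac{M(u)}u.$$

Integration proves the third inequality.

For $u\le u_0=\min(t,1/\kappa_1)$, the matrix $uK$ is feasible and entrywise maximal, so $M(u)=u\|K\|_F^2$. The integral over $(0,u_0]$ therefore equals $M(u_0)\le M(t)$. The remaining integral is at most $M(t)\log(t/u_0)$. This proves (3.5).

For $t\le1$ the last claim follows from $\kappa_1\le n$. For $t\ge1$ the matrix $I_n$ is feasible, so $M(t)=n\ge N(t)$. ∎

The ferromagnetic assumption cannot simply be dropped. If $z$ is uniform on the rows of a Hadamard matrix and their negatives, then $K=I_n$ and $L(t)\le nt$. Yet $z$ can be decoded, and $N(t)\ge n/2$, already at $t=C\log n/n$.

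We now return to unknown $\theta$. With observed labels, the Kullback–Leibler divergence between two parameters is $n\|\theta-\theta'\|^2/2$. The next lemma shows that $N(t)$ takes the place of $n$.

**Lemma 3.** *If $\|\theta\|^2=\|\theta'\|^2=t$, then $\mathrm{KL}(P_\theta\|P_{\theta'})\le N(t)\|\theta-\theta'\|^2/2$.*

*Proof.* We have $dP_\theta/dP_0=\exp(\Phi(\mathbf X\theta)-nt/2)$. Under $P_\theta$, the vector $\mathbf X\theta'$ has the law of $\rho z+\sqrt t\,g$, where $\rho=\theta^T\theta'$. By convexity of $\Phi$,

$$\mathrm{KL}(P_\theta\|P_{\theta'})=\mathbb E\big[\Phi(tz+\sqrt t\,g)-\Phi(\rho z+\sqrt t\,g)\big]\le(t-\rho)\,\mathbb Ez^Tm(Y_t).$$

Finally, $t-\rho=\|\theta-\theta'\|^2/2$. ∎

For the upper bounds we need two events. Fix a nonzero $Q\in\mathcal Q(t)$, and put $T=z^TQz$, so that $\mathbb ET=q>0$. The first event concerns the labels:

$$\mathcal E=\{T\ge q/2\}.$$

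Since $Q$ has nonnegative entries, (2.4) gives $\operatorname{Var}T\le2\operatorname{tr}(QKQK)$. The positive semidefinite matrix $K^{1/2}QK^{1/2}$ has trace $q$ and norm at most $\min(q,\kappa_1)$. Hence $\operatorname{Var}T\le2q\min(q,\kappa_1)$, and Cantelli's inequality yields

$$\mathbb P(\mathcal E)\ge\pi(Q):=\frac1{1+8\min(1,\kappa_1/q)}\ge\frac19. \tag{3.6}$$

The second event concerns the noise. For $1\le k\le p$ put $\ell_k=k\log(ep/k)$, so that $\log p\le\ell_k\le2k\log p$. Let $\mathcal T_k$ be the event that all unit vectors $v$ with at most $2k$ nonzero entries satisfy

$$\begin{aligned}|z^TQ\mathbf Wv|&\le C\sqrt{T\ell_k},\\ |v^T\mathbf W^TQ\mathbf Wv-\operatorname{tr}Q|&\le C\big(\sqrt{tq\ell_k}+\ell_k\big),\\ \|Q\mathbf Wv\|&\le C\big(\sqrt{tq}+\sqrt{\ell_k}\big).\end{aligned} \tag{3.7}$$

For fixed $v$, we have $\mathbf Wv\sim N(0,I_n)$ and $\|Qz\|^2\le T$. Apply the Gaussian tail bound, the chi-square bound of [18, Lemma 1] and Gaussian concentration. With probability at least $1-5e^{-x}$, the three left sides are at most $\sqrt{2Tx}$, $2\|Q\|_F\sqrt x+2x$ and $\|Q\|_F+\sqrt{2x}$.

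Now take a $1/4$-net of the unit sphere on each set of $\min(2k,p)$ coordinates. These nets have at most $e^{C\ell_k}$ points in total, and each supremum is at most twice the maximum over the nets. Taking $x$ to be a large multiple of $\ell_k$ and using (3.4), we obtain

$$\mathbb P(\mathcal T_k\mid z)\ge1-p^{-2}. \tag{3.8}$$

We next define the selector, using the noise-splitting device of [7]. Draw an independent copy $\mathbf W'$ of $\mathbf W$ and set

$$\mathbf X^\pm=(\mathbf X\pm\mathbf W')/\sqrt2=z\theta^T/\sqrt2+\mathbf W^\pm.$$

The matrices $\mathbf W^+$ and $\mathbf W^-$ are independent and standard Gaussian. For a search order $r$, let

$$\hat v\in\operatorname*{argmax}_{\|v\|=1,\ \|v\|_0\le r}\|Q^{1/2}\mathbf X^+v\|^2,\qquad \mathbf y=\frac{Q\mathbf X^+\hat v}{\|Q\mathbf X^+\hat v\|}. \tag{3.9}$$

The smoothed image $\mathbf y$ replaces the missing annotation in an elastic net fit:

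$$\hat\theta=\operatorname*{argmin}_b\ \tfrac12\|\mathbf X^--\mathbf yb^T\|_F^2+\lambda_1\|b\|_1+\tfrac{\lambda_2}2\|b\|^2, \tag{3.10}$$

with $\lambda_1=\sqrt{6\log p}$ and any $\lambda_2\ge0$. Up to a positive factor, $\hat\theta$ is the vector $(\mathbf X^-)^T\mathbf y$ soft-thresholded at $\lambda_1$.

Let $\theta\in\Theta(s,a)$, $r\le s$ and $t=ra^2$. Assume $a^2q\ge C_0\log p$ for a large absolute constant $C_0$. Then $tq\ge C_0\ell_r/2$. We work on $\mathcal E$ and on the event $\mathcal T_r$ for $\mathbf W^+$.

For $v$ feasible in (3.9), write $\alpha=v^T\theta/\sqrt2$. Expand the square and bound the cross term by $\alpha^2T/2+C\ell_r$. This gives

$$\tfrac12\alpha^2T-\eta\le\|Q^{1/2}\mathbf X^+v\|^2-\operatorname{tr}Q\le\tfrac32\alpha^2T+\eta, \tag{3.11}$$

where $\eta=C(\sqrt{tq\ell_r}+\ell_r)\le tT/16$. Normalizing the restriction of $\theta$ to $r$ of its nonzero entries gives a feasible $v$ with $\alpha^2\ge t/2$. By (3.11), the maximizer therefore has $\hat\alpha^2\ge t/12$. It follows from (3.7) that

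$$|z^TQ\mathbf X^+\hat v|\ge|\hat\alpha|T-C\sqrt{T\ell_r}\ge\tfrac12|\hat\alpha|T,$$

$$\|Q\mathbf X^+\hat v\|\le|\hat\alpha|\sqrt T+C\big(\sqrt{tq}+\sqrt{\ell_r}\big)\le C|\hat\alpha|\sqrt T.$$

Dividing, we get

$$|\mathbf y^Tz|\ge c\sqrt q, \tag{3.12}$$

where $c$ does not depend on $C_0$. We can now state the main statistical result.

**Theorem 4.** *Let $\mu$ be ferromagnetic and $1\le r\le s<p$.*

*(i) Suppose $Q\in\mathcal Q(ra^2)$ and $a^2\operatorname{tr}(QK)\ge C_0\log p$. Then for every $\theta\in\Theta(s,a)$, the estimator (3.10) satisfies*

$$\mathbb P[\operatorname{sgn}\hat\theta=\pm\operatorname{sgn}\theta]\ge\pi(Q)-\frac2{p^2}.$$

*(ii) For every estimator there is a $\theta\in\Theta(s,a)$ whose support it recovers with probability at most*

$$\frac{a^2N(sa^2)+\log2}{\log(p-s+1)}.$$

*Proof.* (i) Given $z$ and $\mathbf W^+$, the vector $(\mathbf X^-)^T\mathbf y$ equals $(\mathbf y^Tz)\theta/\sqrt2$ plus $N(0,I_p)$ noise. With probability at least $1-p^{-2}$, every noise entry is at most $\lambda_1$ in absolute value. By (3.12), each nonzero mean exceeds $2\lambda_1$ in absolute value when $C_0$ is large. Soft thresholding then returns the signs of $(\mathbf y^Tz)\theta$. Combine this with (3.6) and (3.8).

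(ii) Consider $\theta^{(j)}=a(e_1+\dots+e_{s-1}+e_j)$ for $s\le j\le p$. By Lemma 3, all pairwise divergences are at most $a^2N(sa^2)$. The claim is Fano's inequality. ∎

Take $r=s\le p/2$ and an optimal filter. By Theorem 2, recovery with probability at least $1/9-2/p^2$ is possible when

$$a^2\sum_{i=1}^n\frac{sa^2\kappa_i^2}{1+sa^2\kappa_i}\ge C\log p. \tag{3.13}$$

If the left side is $o(\log p/(1+\log n))$ as $p\to\infty$, then the worst-case success probability of every method tends to zero.

The success probability in (i) tends to one when $p\to\infty$ and $q/\kappa_1\to\infty$. For example, stacking $R$ independent sections with the same $\mu$ and $\theta$ multiplies $q$ by $R$ and leaves $\kappa_1$ unchanged.

The same quantities govern estimation. The proof follows the usual argument for sparse principal components [22].

**Theorem 5.** *Let $\mu$ be ferromagnetic and $2\le s\le p$. Consider vectors with $\|\theta\|_0\le s$ and $\|\theta\|^2=t>0$.*

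*(i) Let $Q\in\mathcal Q(t)$ attain $M(t)$, and let $\tilde v$ maximize $\|Q^{1/2}\mathbf Xv\|$ over $s$-sparse unit vectors. With probability at least $\pi(Q)-p^{-2}$,*

$$\sin^2\angle(\tilde v,\theta)\le C\min\Big\{1,\frac{s\log(ep/s)}{tM(t)}\Big\}.$$

*(ii) For every $\delta\in(0,1)$ and every estimator $\tilde v$, there is such a $\theta$ for which, with probability at least $1-\delta-C/\ell_s$,*

$$\sin^2\angle(\tilde v,\theta)\ge c\,\delta\min\Big\{1,\frac{s\log(ep/s)}{tN(t)}\Big\}.$$

*Proof.* (i) Put $v_0=\theta/\sqrt t$ and write $\mathbf X^TQ\mathbf X=(\operatorname{tr}Q)I_p+tTv_0v_0^T+E$. On $\mathcal E\cap\mathcal T_s$, every principal submatrix of $E$ of order at most $2s$ has norm at most $\eta'=C(\sqrt{tT\ell_s}+\ell_s)$. Let $\phi$ be the angle between $\tilde v$ and $v_0$. The matrix $\tilde v\tilde v^T-v_0v_0^T$ has nuclear norm $2\sin\phi$. Optimality of $\tilde v$ gives

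$$tT\sin^2\phi\le\langle E,\tilde v\tilde v^T-v_0v_0^T\rangle\le2\eta'\sin\phi.$$

The bound follows from $T\ge M(t)/2$ and $\sin\phi\le1$.

(ii) By the standard sparse packing bound, there are at least $e^{c\ell_s}$ unit vectors $w\perp e_1$ that are $(s-1)$-sparse and have mutual distances at least $1/2$. For $\epsilon^2\le1/2$ set $\theta_w=\sqrt t(\sqrt{1-\epsilon^2}\,e_1+\epsilon w)$. The pairwise angles satisfy $\sin^2\ge\epsilon^2/8$. By Lemma 3, the pairwise divergences are at most $2\epsilon^2tN(t)$.

The sine of the angle is a metric on lines, so an estimator with $\sin^2<\epsilon^2/32$ identifies $w$. Choose $\epsilon^2=c'\delta\min\{1,\ell_s/(tN(t))\}$ with $c'$ small, and apply Fano's inequality. ∎

For $s=p$, the estimator is the leading eigenvector of $\mathbf X^TQ\mathbf X$. Thus the direction in the dense problem of [16], [23] can be estimated efficiently, within a logarithmic factor of the optimal rate, for every ferromagnetic field.

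## 4. Algorithm and Lattice Results

The choice $r=s$ requires a search over all supports. In this section we examine what a smaller search can achieve.

### 4.1. Smoothed Variance Algorithm

**Algorithm (smoothed variance selection of order $r$)**

1. Input $\mathbf X$, a filter $Q$ and an order $r$. Form $\mathbf X^+$ and $\mathbf X^-$.
2. Among the $r\times r$ principal submatrices of $(\mathbf X^+)^TQ\mathbf X^+$, find one with the largest top eigenvalue. Let $\hat v$ be its top eigenvector, extended by zeros.
3. Set $\mathbf y=Q\mathbf X^+\hat v/\|Q\mathbf X^+\hat v\|$.
4. Output the signs of $(\mathbf X^-)^T\mathbf y$ after soft thresholding at $\sqrt{6\log p}$.

The running time is $p^r\,\mathrm{poly}(n,p)$, and the output does not depend on the scale of $Q$.

Suppose that $r=1$ and that $Q$ averages over blocks of pixels. Among images with the same sum of squares, step 2 then prefers the one with the smallest standard deviation within blocks. This is the criterion behind the weights of [13], with blocks in place of the annotated cancer area.

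To assess efficient methods we use the low-degree framework [17]. Give $\theta$ a uniformly random support of size $s$ and independent uniform signs of amplitude $a$. Let $\bar P$ be the resulting law of $\mathbf X$, and define

$$A_D=\sup_{\deg f\le D}\frac{\mathbb E_{\bar P}f}{(\mathbb E_{P_0}f^2)^{1/2}}.$$

If $A_D\to1$, the mean of every polynomial of degree at most $D$ shifts by only $o(1)$ null standard deviations. For additive Gaussian models, [17, Theorem 2.6] gives

$$A_D^2=\sum_{d=0}^D\frac1{d!}\,\mathbb E(z^Tz')^d\ \mathbb E(\theta^T\theta')^d, \tag{4.1}$$

where primes denote independent copies.

Let $R_D=(\mathbb E|z^Tz'|^D)^{1/D}$. Let $H$ be the size of the intersection of the two supports, so that $|\theta^T\theta'|\le a^2H$. Then (4.1) gives $A_D^2\le\mathbb Ee^{a^2R_DH}$. The hypergeometric moment generating function is at most the binomial one, so $\mathbb Ee^{hH}\le\exp(s^2e^h/p)$. Consequently,

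$$s\le p^{1/3}\ \text{ and }\ a^2R_D\le\tfrac16\log p\quad\Longrightarrow\quad A_D^2\le\exp(p^{-1/6}). \tag{4.2}$$

For even $D$, inequality (2.4) gives

$$R_D^D=\sum_{i_1,\dots,i_D}(\mathbb Ez_{i_1}\cdots z_{i_D})^2\le\mathbb E\Big(\sum_i\kappa_ig_ig_i'\Big)^D\le D^{D/2}\,\mathbb E\Big(\sum_i\kappa_i^2g_i^2\Big)^{D/2},$$

with independent standard normal $g_i,g_i'$. Bounding the last moment by Minkowski's inequality, or by a chi-square moment, yields

$$R_D\le\min\big\{D\|K\|_F,\ \kappa_1\sqrt{D(n+D)}\big\}. \tag{4.3}$$

**Theorem 6.** *Let $\mu$ be ferromagnetic and $1\le s\le p^{1/3}$.*

*(i) If $a^2\ge C_0\log p/\|K\|_F$, the algorithm with $r=1$ and $Q=K/\|K\|_F$ recovers $\pm\operatorname{sgn}\theta$ with probability at least $\pi(Q)-2/p^2$, for every $\theta\in\Theta(s,a)$.*

*(ii) If $D$ is even and $a^2\le\log p/(6D\|K\|_F)$, then $A_D^2\le\exp(p^{-1/6})$.*

*Proof.* In (i), $Q\in\mathcal Q(a^2)$ and $\operatorname{tr}(QK)=\|K\|_F$, so Theorem 4 applies. Part (ii) follows from (4.2) and (4.3). ∎

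Part (ii) concerns detection, but it bears on selection. Suppose $a^2M(sa^2)\ge C\log p$, and let $Q$ attain $M(sa^2)$. For a proposed support of size $s$, compute the top eigenvalue of the corresponding submatrix of $\mathbf X^TQ\mathbf X$. Under $P_0$, on $\mathcal T_s$, it is at most $\operatorname{tr}Q+\eta$ for every proposal, with $\eta$ as in (3.11) for $r=s$. For the true support under $P_\theta$, it exceeds this value on $\mathcal E\cap\mathcal T_s$. A consistent selector therefore gives a test with nonvanishing advantage.

### 4.2. Results on the Square Lattice

Let the pixels form a $\sqrt n\times\sqrt n$ box in $\mathbb Z^2$, with distances measured in the maximum norm. Let $\mu$ be the restriction to this box of the symmetric Gibbs state $(\mu^++\mu^-)/2$ of the nearest-neighbor Ising model at a fixed inverse temperature $\beta$. This law is ferromagnetic, since it is a limit of models whose boundary spins are merged into one. Constants may now depend on $\beta$. We use the following classical facts ([10], [12]).

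- If $\beta<\beta_c$, then $K_{ij}$ decays exponentially in $|i-j|$.
- If $\beta=\beta_c$, then $K_{ij}\asymp(1+|i-j|)^{-1/4}$. The mean spin at the center of a box of radius $k$ with plus boundary condition is at most $Ck^{-1/8}$.
- If $\beta>\beta_c$, then $K_{ij}\ge m_*^2>0$, where $m_*$ is the spontaneous magnetization. Also $(n^{-1}\sum_iz_i)^2\to m_*^2$ in probability.

Put $\gamma=1/2,\ 1/8,\ 0$ in these three cases, and let $\nu=\gamma/(1-\gamma)$.

**Lemma 7.** *For $0<t\le1$ we have $N(t)\le Cnt^\nu$. For $n^{\gamma-1}\le t\le1$, a multiple $Q$ of a block-averaging projection lies in $\mathcal Q(t)$ and satisfies $\operatorname{tr}(QK)\ge cnt^\nu$. For even $D$, we have $R_D\le Cn^{1-\gamma}D^\gamma$.*

*Proof.* Since $R_D\le n$, we may assume $D\le n$.

For $\beta<\beta_c$, we have $\kappa_1\le C$. Thus $M(u)\le u\|K\|_F^2\le Cnu$, and Theorem 2 bounds $N$. Take $Q=tI_n$, and use (4.3) for $R_D$.

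For $\beta>\beta_c$, use $N(t)\le n$, $R_D\le n$ and $Q=m_*^2\mathbf 1\mathbf 1^T/n$.

Now let $\beta=\beta_c$. For $Q\in\mathcal Q(u)$ and $b\ge1$, split the pairs of pixels at distance $b$:

$$\operatorname{tr}(QK)\le u\sum_{|i-j|\le b}K_{ij}^2+Cb^{-1/4}\,\mathbf 1^TQ\mathbf 1\le Cn\big(ub^{3/2}+b^{-1/4}\big).$$

The choice $b=u^{-4/7}$ gives $M(u)\le Cnu^{1/7}$ for $u\le1$. The integral in (3.5) then gives $N(t)\le Cnt^{1/7}$.

For the filter, take $b=\lfloor t^{-4/7}\rfloor\in[1,\sqrt n]$. Disjoint $b\times b$ blocks cover at least $n/4$ pixels. Put $Q_{ij}=c_1b^{-2}$ within each block, and zero otherwise. Within a block $K_{ij}\ge cb^{-1/4}$, and we have $t\ge(2b)^{-7/4}$. Hence $Q\in\mathcal Q(t)$ for small $c_1$, and $\operatorname{tr}(QK)\ge cnb^{-1/4}\ge cnt^{1/7}$.

It remains to bound $R_D$. We start from a multipoint estimate also used for the random-field Ising model [8]. For pixels $i_1,\dots,i_D$, let $d_k=1+\min_{l\ne k}|i_k-i_l|$. Around each $i_k$ with $d_k\ge10$, place a box of radius $\lfloor d_k/3\rfloor$. These boxes are disjoint and contain none of the other listed pixels. By Griffiths' inequalities, fixing all spins outside their interiors to $+1$ increases the correlation. It also makes the boxes independent. Therefore

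$$0\le\mathbb Ez_{i_1}\cdots z_{i_D}\le C^D\prod_kd_k^{-1/8}.$$

Take the $i_k$ to be independent uniform pixels, and now put $b=\sqrt{n/D}\ge1$. Then

$$R_D^D\le\big(Cnb^{-1/4}\big)^D\ \mathbb E\prod_k(b/d_k)^{1/4}. \tag{4.4}$$

Define $f_{kl}=(b/(1+|i_k-i_l|))^{1/2}$ if $1+|i_k-i_l|\le b$, and $f_{kl}=0$ otherwise. Summing over distances gives $\mathbb E[f_{kl}\mid i_l]\le Cb^2/n=C/D$.

Join each $k$ with $d_k\le b$ to its nearest neighbor, breaking ties by a fixed order on pairs. The resulting edges form a forest on $\{1,\dots,D\}$, and each edge is chosen at most twice. Hence

$$\prod_k(b/d_k)^{1/4}\le\sum_{\text{forests }F}\ \prod_{kl\in F}f_{kl}.$$

Integrating out leaves one at a time, a forest with $e$ edges contributes at most $(C/D)^e$ in expectation. The total is at most $(1+C/D)^{D^2/2}\le e^{CD}$. Substitution in (4.4) gives $R_D\le Cn^{7/8}D^{1/8}$. ∎

**Theorem 8.** *In the lattice model at fixed $\beta$, let $p\to\infty$ with $1\le r\le s\le p^{1/3}$ and $s\log p\le n$. Put*

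$$\tau_r=r^{-\gamma}\Big(\frac{\log p}n\Big)^{1-\gamma}.$$

*(i) If $a^2\ge C\tau_r$, the algorithm of order $r$ with a block-averaging filter recovers $\pm\operatorname{sgn}\theta$ with probability tending to one, uniformly over $\Theta(s,a)$.*

*(ii) If $a^2\le\delta\tau_s$ with $\delta\le1$, every support estimator has worst-case success probability at most $C\delta+o(1)$ over $\Theta(s,a)$.*

*(iii) If $a^2\le c\tau_r$, then $A_D\to1$ for $D\le r\log p$.*

*Proof.* Let $t_r=r\tau_r=(r\log p/n)^{1-\gamma}$. Then $t_r\in[n^{\gamma-1},1]$ and $\tau_r\,nt_r^\nu=\log p$.

(i) Use the filter of Lemma 7 at $t_r$. It belongs to $\mathcal Q(ra^2)$, and $a^2q\ge C_0\log p$. By the proof of Theorem 4, it suffices to show that $\mathbb P(\mathcal E)\to1$.

At high temperature, $\kappa_1/q\le C/\sqrt{n\log p}$. At criticality, row sums give $\kappa_1\le Cn^{7/8}$, so $\kappa_1/q\le C(r\log p)^{-1/8}$. In both cases (3.6) applies. At low temperature, $T=m_*^2(\sum_iz_i)^2/n$, so $T/q\to1$ in probability.

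(ii) Lemma 7 gives $a^2N(sa^2)\le C\delta\log p$. Apply Theorem 4(ii).

(iii) Choose an even $D'\in[r\log p,\,3r\log p]$. For small $c$, Lemma 7 gives $a^2R_{D'}\le\frac16\log p$. Now use (4.2) and $1\le A_D\le A_{D'}$. ∎

Table 1 compares the cases $r=s$ and $r=1$.

**Table 1.** Thresholds for $a^2$, up to constants, under the assumptions of Theorem 8.

| Labels | Unrestricted selection | Order-one selection and degree-$\log p$ detection bound | Ratio |
|---|---|---|---|
| $\beta<\beta_c$ | $s^{-1/2}(\log p/n)^{1/2}$ | $(\log p/n)^{1/2}$ | $s^{1/2}$ |
| $\beta=\beta_c$ | $s^{-1/8}(\log p/n)^{7/8}$ | $(\log p/n)^{7/8}$ | $s^{1/8}$ |
| $\beta>\beta_c$ | $\log p/n$ | $\log p/n$ | $1$ |

Short-range coherence changes only constants. Critical coherence improves both exponents. Long-range order is worth as much as a full annotation, up to constants. In that phase one class is in the majority, so the known baselines in (2.1) are being used.

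Several limitations remain. For general ferromagnets, we do not know whether the logarithm in Theorem 2 can be removed, or whether the probability $1/9$ can always be raised close to one at the cost of a constant. The low-degree bounds are theorems about polynomials and are only evidence about arbitrary algorithms. Correlated channels, unknown $K$ and more than two classes are not treated.
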